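# ROOT-$n$ INFERENCE IN QUANTILE REGRESSION WITH MANY NON-RANDOM COVARIATES: THE CRITICAL EXPONENT FOR BALANCED DESIGNS

Claude

*Autonomous unpublished manuscript*

We study linear quantile regression with $n$ independent responses and $p$ non-random covariates. The error distributions may differ between observations. We assume that their distribution functions are uniformly Hölder of order $s\ge2$, that their densities at the quantile are bounded below, and that the true quantiles are at most $\log n$ in absolute value. Take any design whose leverages are within a logarithmic factor of $p/n$, and any contrast whose least squares weights are evenly spread. We prove that the largest $p$ allowing root-$n$ inference, uniformly over such errors, is $n^{1-1/s}$ up to powers of $\log n$. Below this boundary, a randomized procedure built from the asymmetric Laplace score gives an asymptotically normal estimator with the usual sandwich variance, and a working posterior with correct coverage. This half needs only an upper bound on the leverages. Above the boundary, no estimator or posterior attains the root-$n$ rate. For balanced longitudinal data on $N$ subjects at $T$ times, with subject-specific trends and time effects, the boundary is $\max(N,T)=\min(N,T)^{s-1}$ up to logarithms.

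*Key words and phrases.* Asymmetric Laplace density, incidental parameters, leverage, longitudinal data, minimax lower bound, quantile regression.

## 1. Introduction

For a fixed $\tau\in(0,1)$, the quantile regression model of Koenker and Bassett (1978) is
$$Y_i=x_i^T\beta_0+e_i,\qquad P(e_i\le0)=\tau,\qquad i=1,\dots,n,\quad x_i\in\mathbb R^p. \tag{1.1}$$
Its standard Bayesian treatment uses the asymmetric Laplace density (ALD) as a working likelihood (Yu and Moyeed, 2001). At unit scale, the derivative of the negative ALD log-likelihood in the location $y$ is $1(Y_i\le y)-\tau$. We call this the ALD score.

Sriram, Ramamoorthi and Ghosh (2011) proved that the ALD posterior is consistent for non-random covariates and independent errors that need be neither ALD nor identically distributed. A root-$n$ rate was obtained by Sriram and Ramamoorthi (2018), and corrected credible intervals by Sriram (2015) and Yang, Wang and He (2016). These results keep $p$ fixed. The 2011 paper ends by asking about longitudinal data in which the numbers of subjects and of times both grow. Once every subject has its own coefficients, this is a question about (1.1) with growing $p$, and we take it up in that generality. How large can $p$ be before root-$n$ inference on one coefficient is lost?

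For general designs, the normal approximations of Welsh (1989), He and Shao (2000) and Belloni et al. (2019) need at least $p^2=o(n)$. For panels with subject effects, Galvao, Gu and Volgushev (2020) prove unbiased normality when $N(\log T)^2/T\to0$, which is the same barrier. Galvao and Kato (2016) correct the bias of a smoothed estimator when $N$ and $T$ are comparable. The unsmoothed estimator in large panels is studied further by Chiang and Wu (2026) and Arellano, Higgins and Weidner (2026), and with two-way effects by Chiang et al. (2026).

Higher order corrections are known in other models. The jackknife reaches $p^{3/2}=o(n)$ for smooth estimating equations with i.i.d. data (Lin et al., 2024). Bonhomme, Jochmans and Weidner (2024) obtain corrections of every order in correctly specified likelihood models whose nuisance parameters form blocks of bounded dimension. Koltchinskii (2022) finds the exponent $1-1/s$ for $s$-smooth functionals in high-dimensional parametric models. Model (1.1) differs from these settings in three ways: its score is discontinuous, its design need have no block structure, and each of its $n$ unknown error distributions is observed only once.

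We show that, for errors of smoothness $s\ge2$ and true quantiles bounded by $\log n$, the answer is $p=n^{1-1/s}$ up to logarithms. Both directions hold for every balanced design and contrast, in the sense of assumption (A.3) below. In particular, the lower bound does not select a hard design. For infinitely smooth errors, the barrier $\sqrt n$ is replaced by $n^{1-\epsilon}$ for any $\epsilon>0$. The positive result concerns a corrected procedure, not the ordinary ALD posterior.

Several ingredients are borrowed. Cancelling Taylor terms with independent preliminary estimates is the principle behind Robins et al. (2008), Mackey, Syrgkanis and Zadik (2018), and Koltchinskii and Li (2023). We implement it with the polar form of Ramshaw (1989). Our recursion resembles stochastic gradient Langevin dynamics (Welling and Teh, 2011). We propagate concentration along it as in Djellout, Guillin and Wu (2004), using a property of Gaussian convolutions found in Bardet et al. (2018). The lower bound uses the second moment method (Ingster and Suslina, 2003). To our knowledge, the nested recursion, which needs no uniformly consistent starting value, and the lower bound for a given design are new.

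Section 2 contains the main results and Section 3 gives examples. Section 4 extends the results to posterior distributions, and Section 5 concludes. The lemmas and the lower bound are proved in the Appendix.

## 2. Theoretical Results

Let $X$ be the non-random $n\times p$ matrix with rows $x_i^T$, assumed to have rank $p$. Its leverages are $\ell_i=x_i^T(X^TX)^{-1}x_i$. Put $\ell=\max_i\ell_i$ and $\ell_*=\min_i\ell_i$. The leverages sum to $p$, so $\ell\ge1/n$.

The target is $\theta_0=c^T\beta_0$ for a given $c\ne0$. Define
$$\nu^2=c^T(X^TX)^{-1}c,\qquad a=X(X^TX)^{-1}c/\nu .$$
The unit vector $a$ holds the normalized least squares weights. In regular problems $\nu$ has order $n^{-1/2}$, so by the root-$n$ rate we mean an error of order $\nu$. The design, the contrast and the true distribution may all change with $n$.

Fix $s\ge2$ and $L\ge1$, and write $r=\lceil s\rceil-1$ and $\lambda=\log n$.

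**(A.1)** The $e_i$ are independent, with distribution functions $F_i$ and densities $f_i$ such that $F_i(0)=\tau$ and $f_i(0)\ge1/L$. The first $r$ derivatives of $F_i$ are bounded by $L$ on $\mathbb R$, and $|F_i^{(r)}(u)-F_i^{(r)}(u')|\le L|u-u'|^{s-r}$.

**(A.2)** The true quantiles $\mu_i=x_i^T\beta_0$ satisfy $\max_i|\mu_i|\le\lambda$.

Let $\mathcal P$ be the class of distributions satisfying (1.1), (A.1) and (A.2). No moments are assumed. By (A.1), each $f_i$ is $L$-Lipschitz.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm and $\|\cdot\|$ for the operator norm. The letter $C$ denotes constants that depend only on $(s,L,\tau)$, while $C_0,C_1,\dots$ depend only on $s$. The sample size is always large in terms of $(s,L,\tau)$.

Replacing $x_i$ by $(X^TX)^{-1/2}x_i$ and rescaling $c$, we assume in all constructions and proofs that
$$X^TX=I_p,\qquad |c|=\nu=1,\qquad a=Xc,\qquad |x_i|^2=\ell_i .$$
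Theorems are stated in the original units.

### 2.1 Inference below the critical dimension

A fitted value carries noise of size about $\sqrt\ell$. Since $F_i$ is not linear, this noise biases the score by about $\ell$. We first describe a way of evaluating the score that reduces this bias to about $\ell^{s/2}$.

For $\phi:\mathbb R\to\mathbb R$ and $y\in\mathbb R^r$, let $\bar y_S$ be the average of the coordinates in $S$, and $\bar y$ the average of all of them. Set
$$\mathsf P\phi(y)=\sum_{\emptyset\ne S\subseteq\{1,\dots,r\}}(-1)^{r-|S|}\frac{|S|^r}{r!}\,\phi(\bar y_S).$$
For $z=(z_0,z_1,\dots,z_r)$, put $D(z)=\max_j|z_j-z_0|$ and
$$\Lambda\phi(z)=\sum_{j=1}^r\mathsf P\phi(z_1,\dots,z_{j-1},z_0,z_{j+1},\dots,z_r)-(r-1)\,\mathsf P\phi(z_1,\dots,z_r).$$
Both operators are fixed linear combinations of values of $\phi$ at averages of their arguments. In particular they commute with translations.

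**Lemma 2.1.** *Let $F$, with density $f$, satisfy the conditions in (A.1).*

*(a) For affine $\phi$, $\mathsf P\phi(y)=\phi(\bar y)$ and $\Lambda\phi(z)=\phi(z_0)$.*

*(b) Let $\xi_0,\dots,\xi_r$ be independent, with each $\xi_j-E\xi_j$ sub-Gaussian with parameter $\delta$, and let $A=\sum_j|E\xi_j|\le1$. Then*
$$|E\Lambda F(\xi)-\tau-f(0)E\xi_0|\le C(A^2+\delta^s).$$
*The same bound holds for $\mathsf PF(\xi_1,\dots,\xi_r)$, with $\xi_0$ replaced by the average of $\xi_1,\dots,\xi_r$.*

*(c) The function $\Gamma(z)=\Lambda F(z)-F(z_0)$ satisfies $|\Gamma|\le CD^2$ and $|\nabla\Gamma|\le CD$. Also $|\nabla\{\mathsf PF(y)-f(0)\bar y\}|\le C|y|_\infty$.*

Part (b) is useful only if the independent inputs are nearly unbiased themselves. For a general design, a bias that is small on average can be large at a few fitted values. We therefore build the inputs recursively, and switch the correction off wherever they disagree.

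**Folds.** Put
$$\Delta=\ell^{1/4},\quad K=\lceil\lambda^4\rceil,\quad J=\lceil8s\rceil,\quad M_0=0,\quad M_j=K(1+rM_{j-1}),$$
and let $M=(r+1)M_J+1$, $\pi=1/(\lambda M)$ and $\pi_0=1-1/\lambda$. Assign each observation independently to one of the folds $I_1,\dots,I_M$, with probability $\pi$ each, or to the main sample $I_0$, with probability $\pi_0$.

Note that $1/\pi$ is at most a fixed power of $\lambda$. In this subsection we assume
$$\ell\le\lambda^{-C_1}. \tag{2.1}$$
The proofs use finitely many inequalities of the form $C\lambda^k\ell^u\le1$, with $k,u>0$ depending only on $s$. We choose $C_1$ so that all of them hold.

The matrix Bernstein inequality (Tropp, 2012) states that independent centred symmetric $p\times p$ matrices with $\|A_i\|\le R$ and $\|\sum EA_i^2\|\le V$ satisfy
$$P\Big(\Big\|\sum A_i\Big\|\ge u\Big)\le2p\exp\{-u^2/(2V+2Ru/3)\}.$$
Apply it with $R,V\le C\ell/\pi$ and $u=\Delta$. With probability tending to one, for both choices of weights $\omega_i=1$ and $\omega_i=f_i(0)$,
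$$\Big\|\pi^{-1}\sum_{i\in I_k}\omega_ix_ix_i^T-\sum_{i=1}^n\omega_ix_ix_i^T\Big\|\le\Delta\qquad(1\le k\le M), \tag{2.2}$$
and the same holds for $I_0$ with $\pi_0$ in place of $\pi$. From now on we condition on an assignment with this property. For each fold $I$, the matrix $\pi^{-1}X_I^TX_I$ then has eigenvalues in $[1/2,2]$.

**One update.** The inputs are a current value $b_0\in\mathbb R^p$, auxiliary values $b_1,\dots,b_r\in\mathbb R^p$, and an unused fold $I$. For $i\in I$ put $z_i=(x_i^Tb_0,\dots,x_i^Tb_r)$, and toss a coin with success probability $\gamma(z_i)$, where
$$\gamma(z)=\min\{1,(2-D(z)/\Delta)_+\}.$$
Let $R_i=\Lambda[1(Y_i\le\cdot)](z_i)$ on a success, and $R_i=1(Y_i\le x_i^Tb_0)$ on a failure. Then $|R_i|\le\bar R$, where $\bar R\ge1$ is the sum of the absolute coefficients of $\Lambda$. Draw independent $W_i\sim N(0,2\bar R^2)$, and let $\mathrm{pen}(y)=\mathrm{sign}(y)(|y|-2\lambda)_+$. The output is
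$$b^+=b_0-\frac1{\lambda\pi}\sum_{i\in I}x_i\{R_i-\tau+\mathrm{pen}(x_i^Tb_0)+W_i\}. \tag{2.3}$$

**The recursion.** The estimator of depth $0$ is the zero vector. An estimator of depth $j$ starts from zero and performs $K$ updates. Each update has its own fold, and takes as auxiliary values $r$ new estimators of depth $j-1$, built on their own folds. An estimator of depth $j$ thus uses $M_j$ folds. In every update, the vectors $b_0,\dots,b_r$ and the data in $I$ are mutually independent.

Call a random vector $U$ *$\sigma$-concentrated* if
$$E\exp[u\{\phi(U)-E\phi(U)\}]\le\exp(\sigma^2u^2/2)$$
for every real $u$ and every 1-Lipschitz $\phi$. The Gaussian terms in (2.3) are there to make this property available. Put $\sigma_*^2=8\bar R^2/\pi$.

**Lemma 2.2.** *If in an update each $b_j$ is $\sigma_j$-concentrated, then $b^+$ is $\sigma_+$-concentrated, where*
$$\sigma_+^2=\sigma_*^2+(1+C\Delta)^2\sigma_0^2+C\Delta^2\sum_{j=1}^r\sigma_j^2 .$$

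Now let $\sigma^2=2e^2K\sigma_*^2$ and $\delta=\sigma\sqrt\ell$. Then $\sigma$ is at most a fixed power of $\lambda$, and $\sqrt\ell\le\delta\le\ell^{3/8}$ by (2.1). If $b$ is $\sigma$-concentrated, then $x_i^T(b-Eb)$ is sub-Gaussian with parameter $\delta$. Moreover, for variables as in Lemma 2.1(b) with $A\le\Delta/4$, the Cauchy–Schwarz inequality gives
$$E\big[(1+|\xi|)\,1(|\xi|_\infty>\Delta/2)\big]\le Ce^{-\ell^{-1/4}/C}\le C\delta^s. \tag{2.4}$$

**Lemma 2.3.** *If in an update every $b_j$ is $\sigma$-concentrated, and $m_j=Eb_j-\beta_0$, then*
$$|Eb^+-\beta_0|\le\Big(1-\frac1{C\lambda^2}\Big)|m_0|+C\ell^{1/8}\sum_{j=0}^r|m_j|+C\delta^s\sqrt{n/\pi}.$$

**Proposition 2.1.** *Under (A.1), (A.2) and (2.1), every estimator $\hat b$ of depth $J$ is $\sigma$-concentrated and satisfies $|E\hat b-\beta_0|\le\lambda^{C_2}\sqrt n\,\ell^{s/2}$.*

*Proof.* We use induction on the depth. Suppose that all estimators of depth $j-1$ are $\sigma$-concentrated. By (2.1), we have $CK\Delta\le1$ and $Cr\Delta^2\sigma^2\le\sigma_*^2$. Lemma 2.2 then shows that the squared concentration parameters along a chain of depth $j$ satisfy
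$$v_0=0,\qquad v_{k+1}\le2\sigma_*^2+(1+1/K)^2v_k .$$
Hence $v_k\le2e^2K\sigma_*^2=\sigma^2$ for all $k\le K$.

Let $U_j$ be the largest norm of the bias among estimators of depth $j$. By (A.2), $U_0=|\beta_0|=|X\beta_0|\le\lambda\sqrt n$. In Lemma 2.3, the term $C\ell^{1/8}|m_0|$ can be absorbed into the first term by (2.1). Iterating $K$ times gives
$$U_j\le\lambda\sqrt n\,e^{-\lambda^2/C}+C\lambda^2\big\{\ell^{1/8}U_{j-1}+\delta^s\sqrt{n/\pi}\big\}\le\ell^{1/16}U_{j-1}+\lambda^{C_3}\sqrt n\,\ell^{s/2}.$$
The last step uses $\ell\ge1/n$. Since $\ell^{J/16}\le\ell^{s/2}$, the claim follows. □

The recursion loses logarithmic factors in the variance. A last step on the main sample recovers them. Build $r+1$ estimators $b_1,\dots,b_r,b_*$ of depth $J$ on disjoint folds, and let $\bar b$ be the average of the first $r$. One fold $I_*$ remains, on which we form a kernel estimate in the manner of Powell (1991):
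$$\hat H=\frac{\pi_0}{2\Delta\pi}\sum_{i\in I_*}1(|Y_i-x_i^Tb_*|\le\Delta)\,x_ix_i^T,\qquad \alpha_i=x_i^T\hat H^{-1}c .$$
If $\hat H$ is singular, replace it by the identity. Define
$$\hat\theta=c^T\bar b-\sum_{i\in I_0}\alpha_i\big\{\mathsf P[1(Y_i\le\cdot)](x_i^Tb_1,\dots,x_i^Tb_r)-\tau\big\},\qquad \hat V=\tau(1-\tau)\sum_{i\in I_0}\alpha_i^2 .$$
The procedure runs in polynomial time, and uses only the data, $\tau$ and $s$. Write $H=\sum_{i=1}^nf_i(0)x_ix_i^T$.

**Theorem 2.1.** *For each $s\ge2$ there is a constant $C_0$ such that the following hold uniformly over $\mathcal P$, for any sequence of designs and contrasts.*

*(a) If $\lambda^{C_0}\ell\to0$, then an estimator $\hat b$ of depth $J$ satisfies*
$$P\big\{|c^T\hat b-\theta_0|>\nu\lambda^{C_0}(1+\sqrt n\,\ell^{s/2})\big\}\to0 .$$

*(b) If $\lambda^{C_0}\sqrt n\,\ell^{s/2}\to0$, then*
$$\frac{\hat\theta-\theta_0}{\hat V^{1/2}}\Rightarrow N(0,1),\qquad \frac{\hat V}{\tau(1-\tau)\,c^TH^{-1}X^TXH^{-1}c}\to1\ \text{ in probability}.$$

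The variance in (b) is the one that ordinary quantile regression attains when $p$ is fixed.

*Proof.* Part (a) follows from Proposition 2.1 and Chebyshev's inequality.

In part (b) we have $\ell\le n^{-1/s}$ for large $n$, so (2.1) holds and $\sigma\Delta\to0$. For $C_0$ large we also have $U_J\to0$ and $\sqrt n\,\delta^s\to0$. Let $\mathcal E$ be the event that $|x_i^T(b-\beta_0)|\le\Delta$ for all $i$ and all $b\in\{b_1,\dots,b_r,b_*\}$. By concentration,
$$P(\mathcal E^c)\le Cn\exp(-\ell^{-1/4}/C)\to0 .$$

*The matrix $\hat H$.* Put $H_0=\sum_{i\in I_0}f_i(0)x_ix_i^T$. Fix $b_*$ with $\max_i|x_i^T(b_*-\beta_0)|\le\Delta$. The $i$th indicator in $\hat H$ then has mean $2\Delta\{f_i(0)+O(\Delta)\}$. By (2.2), the conditional mean of $\hat H$ is therefore within $C\Delta$ of $H_0$. The matrix Bernstein inequality, with $R,V\le C\ell/(\Delta\pi)$ and $u=\Delta$, gives
$$\|\hat H-H_0\|\le C\Delta$$
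with probability tending to one.

Condition on such a value of $\hat H$. It is independent of $b_1,\dots,b_r$ and of the main sample. The eigenvalues of $H$ lie in $[1/L,L]$, and $\|H_0-H\|\to0$ by (2.2). Using (2.2) once more, we obtain the assertion about $\hat V$, together with
$$C^{-1}\le\sum_{i\in I_0}\alpha_i^2\le C,\qquad \max_i|\alpha_i|\le C\sqrt\ell,\qquad |c-H_0\hat H^{-1}c|\le C\Delta .$$

*Decomposition.* Let $\xi_i=(x_i^T(b_j-\beta_0))_{1\le j\le r}$, and define
$$N_i(y)=\mathsf PF_i(y)-\tau-f_i(0)\bar y,\qquad T_i=\mathsf P[1(e_i\le\cdot)](\xi_i)-1(e_i\le0)-\{\mathsf PF_i(\xi_i)-\tau\}.$$
With sums over $I_0$, we have the identity
$$\hat\theta-\theta_0=-\sum\alpha_i\{1(e_i\le0)-\tau\}+(c-H_0\hat H^{-1}c)^T(\bar b-\beta_0)-\sum\alpha_iT_i-\sum\alpha_iN_i(\xi_i).$$

The first term has variance $\hat V$, and after standardization it is asymptotically normal by the Berry–Esseen theorem. The second term has $L_2$ norm at most $C\Delta(U_J+\sigma)\to0$. Given $b_1,\dots,b_r$, the $T_i$ are independent and centred, with variance at most $C\Delta$ on $\mathcal E$. So the third term tends to zero in probability.

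For the last term, let $\tilde\xi_i$ be $\xi_i$ with its coordinates truncated to $[-\Delta,\Delta]$. On $\mathcal E$ the sum equals $\Phi=\sum\alpha_iN_i(\tilde\xi_i)$. By Lemma 2.1(c) and the Cauchy–Schwarz inequality, $\Phi$ is $C\Delta$-Lipschitz in each $b_j$. These vectors are independent and $\sigma$-concentrated, so $\mathrm{Var}\,\Phi\le C\Delta^2\sigma^2\to0$.

Finally, put $A_i=\sum_j|x_i^T(Eb_j-\beta_0)|$. Then $A_i\le\Delta/4$ and $\sum A_i^2\le r^2U_J^2$. Lemma 2.1(b) and (2.4) give $|EN_i(\tilde\xi_i)|\le C(A_i^2+\delta^s)$. Hence
$$|E\Phi|\le C(U_J+\sqrt n\,\delta^s)\to0 .$$
All the bounds depend on the true distribution only through $(s,L,\tau)$, which gives the uniformity. □

### 2.2 Impossibility above the critical dimension

The data locate $\mu_i$ only to within about $\sqrt{\ell_i}$. We hide in each error distribution an oscillation that is narrower than this and is centred at the unknown quantile. Together, these oscillations move the quantiles by a vector in the column space of $X$, yet they cannot be detected.

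**Theorem 2.2.** *Let $s\ge2$ and $L\ge L_0$, where $L_0$ depends only on $(s,\tau)$. For any sequence of designs and contrasts, put*
$$h=\frac{\sqrt{\ell_*}}{\lambda^2},\qquad t=\min\Big\{\frac{h^s}{|a|_\infty},\ \frac h{|a|_\infty^{1/2}}\Big\}.$$
*If $t\ge1$ for all large $n$, then*
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal P}P\big(|\tilde\theta-\theta_0|\ge\nu t/3\big)\ge\frac12 ,$$
*where the infimum is over all estimators, including randomized ones.*

The two theorems meet when no observation is much more or much less influential than the others. We call a design and contrast *balanced* if the following holds.

**(A.3)** $\ p/(\lambda n)\le\ell_i\le\lambda p/n$ for all $i$, and $|a|_\infty\le\lambda/\sqrt n$.

**Corollary 2.1.** *Let $s\ge2$ and $L\ge L_0$. There is a constant $C_4$ such that the following hold for every sequence satisfying (A.3).*

*(i) If $p\le n^{1-1/s}\lambda^{-C_4}$, the conclusions of Theorem 2.1(b) hold.*

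*(ii) If $p\ge n^{1-1/s}\lambda^{C_4}$, no estimator has error $O_P(\nu)$ uniformly over $\mathcal P$.*

*(iii) If $n^{1-1/s}\lambda^{C_4}\le p\le n^{1-1/(2s-2)}$, the minimax rate in probability is $\nu\sqrt n\,(p/n)^{s/2}$, up to powers of $\lambda$.*

*Proof.* In (i), $\sqrt n\,\ell^{s/2}\le\lambda^{(1-C_4)s/2}$, so Theorem 2.1(b) applies.

For (ii), let $u=h^s/|a|_\infty$. By (A.3),
$$u\ge\lambda^{-1-5s/2}\sqrt n\,(p/n)^{s/2},$$
which tends to infinity when $C_4$ is large. Since $h^2\ge h^s$, we have $t\ge\min(u,\sqrt u)\to\infty$, and Theorem 2.2 applies.

In the range (iii) we have $n^{1/4}(p/n)^{1/2}\ge\sqrt n\,(p/n)^{s/2}$. Thus $t$ is at least $\sqrt n\,(p/n)^{s/2}$ up to a power of $\lambda$. Theorem 2.1(a) gives the matching upper bound. □

## 3. Examples

### 3.1 Example 1: Scale models

Let $e_i=\varsigma_i\varepsilon_i$, where the $\varepsilon_i$ are i.i.d. normal, logistic or Student variables shifted to have $\tau$th quantile zero. The scales $\varsigma_i$ lie in a compact subset of $(0,\infty)$ and are otherwise arbitrary. Then (A.1) holds for every $s$, with a suitable $L$. Under (A.2), root-$n$ inference is therefore possible whenever $\ell\le n^{-\epsilon}$ for some $\epsilon>0$: it suffices to take $s\ge2$ with $s>1/\epsilon$.

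### 3.2 Example 2: Unstructured covariates

Let $X$ have i.i.d. standard normal entries, with $\lambda^2\le p\le n/2$, and condition on $X$. Each leverage has a $\mathrm{Beta}(p/2,(n-p)/2)$ distribution. By rotational invariance, $a$ is uniform on the unit sphere for each fixed $c$. Standard tail bounds show that (A.3) holds with probability tending to one. Corollary 2.1 therefore applies to a typical Gaussian design.

### 3.3 Example 3: Longitudinal data

Suppose that $N$ subjects are observed at $T$ times, with $N,T\to\infty$, and that the $\tau$th quantile of $Y_{jk}$ is
$$\theta_0w_{jk}+z_k^T\vartheta_j+\eta_k,\qquad j\le N,\ k\le T .$$
The vector $z_k$ has fixed dimension and contains a constant. Thus the $\vartheta_j$ are subject-specific intercepts and trends, and the $\eta_k$ are time effects. All covariates are non-random, and redundant nuisance columns are dropped.

Let $q_k$ be the leverages of the matrix with rows $z_k^T$, and let $\tilde w\ne0$ be the residual of $w$ on the nuisance columns. Assume, for a fixed $A$, that
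$$q_k\le A/T,\qquad \tilde w_{jk}^2\le A|\tilde w|^2/(NT). \tag{3.1}$$
The first condition holds for polynomial trends at equally spaced times.

**Proposition 3.1.** *Assume (3.1), $s\ge2$ and $L\ge L_0$, and let $n=NT$. There is a constant $C_5$ with the following properties.*

*(i) If $\max(N,T)\le\min(N,T)^{s-1}\lambda^{-C_5}$, the conclusions of Theorem 2.1(b) hold.*

*(ii) If $\max(N,T)\ge\min(N,T)^{s-1}\lambda^{C_5}$, no estimator of $\theta_0$ has error $O_P(\nu)$ uniformly over $\mathcal P$.*

*Without time effects, the same statements hold with $N$ compared to $T^{s-1}$.*

*Proof.* Let $\mathcal Z\subset\mathbb R^T$ be the span of the trends. The column space is the orthogonal sum of $\mathbb R^N\otimes\mathcal Z$, $\mathbf 1\otimes\mathcal Z^\perp$ and the span of $\tilde w$. Hence $a=\tilde w/|\tilde w|$ and
$$\ell_{jk}=q_k+(1-q_k)/N+\tilde w_{jk}^2/|\tilde w|^2 .$$
Since $1/T\le q_k\le1$, all leverages have order $1/\min(N,T)$. So (A.3) holds and $p$ has order $\max(N,T)$. Without time effects the middle term is absent, the leverages have order $1/T$, and $p$ has order $N$. Now apply Corollary 2.1. □

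## 4. Extending the results to posterior distributions

In the spirit of the sandwich likelihood of Sriram (2015), combine a prior density $g$ for $\theta$ with the corrected estimator:
$$\Pi(d\theta\mid Y)\propto\exp\{-(\theta-\hat\theta)^2/(2\hat V)\}\,g(\theta)\,d\theta. \tag{4.1}$$
The prior may be improper.

**Proposition 4.1.** *(a) Assume the conditions of Theorem 2.1(b), with $\theta_0$ fixed and $\nu\to0$. Let $g$ be bounded, and continuous and positive at $\theta_0$. Then the total variation distance between (4.1) and $N(\hat\theta,\hat V)$ tends to zero in probability. Equal-tailed credible intervals have asymptotically their nominal coverage.*

*(b) Under the conditions of Theorem 2.2, every data-dependent distribution $\Pi(\cdot\mid Y)$ for $\theta$ satisfies*
$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P}E\,\Pi\big(|\theta-\theta_0|\ge\nu t/3\mid Y\big)\ge1/2 .$$

*Proof.* Under (4.1), the variable $u=(\theta-\hat\theta)/\hat V^{1/2}$ has density proportional to $e^{-u^2/2}g(\hat\theta+\hat V^{1/2}u)$. The second factor is bounded, and it tends to $g(\theta_0)$ in probability for each $u$. Dominated convergence gives the normal approximation, and Theorem 2.1(b) then gives the coverage. For (b), apply Theorem 2.2 to one draw from $\Pi(\cdot\mid Y)$. □

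Part (b) covers the ALD posterior under any prior on the coefficients and the scale. It also covers every other working likelihood.

## 5. Conclusion

Under (A.1) to (A.3), the number of covariates that allows root-$n$ inference is determined, up to logarithms, by the sample size and the smoothness of the errors. The finer geometry of the design does not affect the exponent. Growing longitudinal models are a special case.

The results have limits. The powers of $\log n$ in our construction are large, so it establishes what is attainable and is not a recommendation for moderate samples. We make no claim about the uncorrected ALD posterior below the boundary. The lower bound uses error distributions that vary with $i$, and it does not apply if the errors are known to be identically distributed. We have not determined the logarithmic factors, the minimax rate for $p>n^{1-1/(2s-2)}$, or what happens for $s<2$ or for dependent errors.

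## APPENDIX

We use two standard facts.

**(F1)** A law $Q$ on $\mathbb R^m$ with density $e^{-V}$, where $\nabla^2V\succeq\sigma^{-2}I$, is $\sigma$-concentrated (Ledoux, 2001). It also satisfies $W_2^2(Q',Q)\le2\sigma^2\mathrm{KL}(Q'\|Q)$ for all $Q'$, where $W_2$ is the quadratic Wasserstein distance (Otto and Villani, 2000).

**(F2)** Let $U_j$ be independent and $\sigma_j$-concentrated, and let $\Phi$ be $\kappa_j$-Lipschitz in its $j$th argument. Then $\Phi-E\Phi$ is sub-Gaussian with squared parameter $\sum\kappa_j^2\sigma_j^2$. This follows by integrating out one argument at a time.

**Proof of Lemma 2.1.** Let $0\le k\le r$. Apply the polarization identity to the homogeneous polynomial $(u,v)\mapsto u^kv^{r-k}$ at the points $(y_j,1)$. For $\phi(u)=u^k$ it gives
$$\mathsf P\phi(y)=\binom rk^{-1}\sum_{|S|=k}\prod_{j\in S}y_j .$$
The cases $k=0,1$ prove (a).

For (b), Taylor's theorem gives, for all real $u$,
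$$F(u)=\tau+f(0)u+\sum_{k=2}^r\frac{F^{(k)}(0)}{k!}u^k+O(|u|^s).$$
Either operator turns $u^k$ into a linear combination of products of $k$ distinct variables. By independence, the expectation of each product is at most $A^k\le A^2$ in absolute value. The remainder contributes at most $CE|\xi|_\infty^s\le C(A^2+\delta^s)$.

For (c), subtract from $F$ its tangent line at $z_0$. By (a), this changes neither $\Gamma$ nor its gradient. All evaluation points lie within $D(z)$ of $z_0$, where the difference is $O(D^2)$ and its derivative is $O(D)$. The last claim follows in the same way from the tangent line at $0$. □

For the next two proofs, note that given $b_0,\dots,b_r$, the expression in braces in (2.3) has mean $G_i(z_i)$, where
$$G_i(z)=g_i(z_0)+\gamma(z)\Gamma_i(z),$$
$$g_i(y)=F_i(y-\mu_i)-\tau+\mathrm{pen}(y),\qquad \Gamma_i(z)=\Lambda F_i(z-\mu_i\mathbf 1)-F_i(z_0-\mu_i).$$
The function $g_i$ is non-decreasing and $(L+1)$-Lipschitz. The function $\gamma$ is $C/\Delta$-Lipschitz and vanishes for $D\ge2\Delta$. So Lemma 2.1(c) gives
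$$|\gamma\Gamma_i|\le C\Delta^2,\qquad \gamma\Gamma_i\ \text{ is }C\Delta\text{-Lipschitz}. \tag{P.1}$$

**Proof of Lemma 2.2.** *Step 1: concentration given the inputs.* Put $v=2\bar R^2$ and $V_i=R_i+W_i$. Given the inputs, the density $q$ of $V_i$ satisfies
$$-(\log q)''(y)=\frac1v-\frac{\mathrm{Var}(R_i\mid V_i=y)}{v^2}\ge\frac1{2v}.$$
The $V_i$ are independent, and $\|X_I^T\|/(\lambda\pi)\le\sqrt{2/\pi}$. By (F1), $b^+$ is conditionally $\sigma_*$-concentrated.

*Step 2: dependence of the noise on the inputs.* Let $R$ and $\tilde R$ be the versions of $R_i$ at two points $z$ and $\tilde z$. Construct them from the same $Y_i$, and use the same uniform variable for both coins.

With probability at least $1-C|z-\tilde z|$, all corresponding indicators agree. In that case $R\ne\tilde R$ requires the coins to differ, which has probability at most $C|z-\tilde z|/\Delta$. This can happen only if one of the two spreads, say $D(z)$, is below $2\Delta$. We also need $|Y_i-z_0|\le2\Delta$, because otherwise the two candidate values of $R$ coincide by Lemma 2.1(a). This event has probability at most $C\Delta$ and is independent of the coins. Hence
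$$P(R\ne\tilde R)\le C|z-\tilde z| .$$

Let $\varphi_v$ be the $N(0,v)$ density. The densities $q$ and $\tilde q$ of the two versions of $V_i$ satisfy
$$|q(y)-\tilde q(y)|\le C|z-\tilde z|\max_{|u|\le\bar R}\varphi_v(y-u),\qquad q(y)\ge\min_{|u|\le\bar R}\varphi_v(y-u).$$
Thus $\mathrm{KL}(\tilde q\|q)\le\int(\tilde q-q)^2/q\le C|z-\tilde z|^2$. By (F1), $W_2(\tilde q,q)\le C|z-\tilde z|$.

*Step 3: coupling two updates.* Take inputs $(b_j)$ and $(\tilde b_j)$, and put $d=\sum_{j=0}^r|b_j-\tilde b_j|$. Then $\sum_{i\in I}|z_i-\tilde z_i|^2\le2\pi d^2$. Couple $V_i$ and $\tilde V_i$ optimally, independently over $i$. The centred part of $b^+-\tilde b^+$ then has second moment at most
$$\pi^{-2}\sum_{i\in I}|x_i|^2\,C|z_i-\tilde z_i|^2\le C\ell\pi^{-1}d^2\le C\Delta^2d^2 .$$

The difference of the means has two parts. The part due to $g_i$ is
$$\Big(I_p-\frac1{\lambda\pi}\sum_{i\in I}\kappa_ix_ix_i^T\Big)(b_0-\tilde b_0),\qquad 0\le\kappa_i\le L+1,$$
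and this matrix has eigenvalues in $[0,1]$. The part due to $\gamma\Gamma_i$ has norm at most $C\Delta d$ by (P.1). Therefore
$$E|b^+-\tilde b^+|\le|b_0-\tilde b_0|+C\Delta d .$$

It follows that, for 1-Lipschitz $\phi$, the function $E\{\phi(b^+)\mid b_0,\dots,b_r\}$ is $(1+C\Delta)$-Lipschitz in $b_0$ and $C\Delta$-Lipschitz in each other argument. Combining Step 1 with (F2) proves the lemma. □

**Proof of Lemma 2.3.** Put $A_i=\sum_{j=0}^r|x_i^Tm_j|$. We claim that
$$EG_i(z_i)=\kappa_i\,x_i^Tm_0+\varrho_i,\qquad \frac1{C\lambda}\le\kappa_i\le L+1,\qquad |\varrho_i|\le C(\ell^{1/8}A_i+\delta^s). \tag{P.2}$$

*Case $A_i>\Delta/4$.* By (A.1), $|F_i(u)-\tau|\ge\min(|u|,1)/C$. By (A.2), $\mathrm{pen}(\mu_i+u)$ is zero or has the sign of $u$, and its absolute value is at least $|u|/2$ when $|u|\ge6\lambda$. Hence $g_i(\mu_i+u)/u\in[1/(C\lambda),L+1]$ for every $u\ne0$. The Lipschitz property of $g_i$ and (P.1) give
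$$|EG_i(z_i)-g_i(\mu_i+x_i^Tm_0)|\le C(\delta+\Delta^2)\le C(\delta/\Delta+\Delta)A_i\le C\ell^{1/8}A_i .$$
This proves (P.2).

*Case $A_i\le\Delta/4$.* Let $\xi=z_i-\mu_i\mathbf 1$. If $|\xi|_\infty\le\Delta/2$, then $\gamma(z_i)=1$ and the penalty vanishes, so $G_i(z_i)=\Lambda F_i(\xi)-\tau$. Otherwise these two quantities differ by at most $C(1+|\xi|)$. By (2.4) and Lemma 2.1(b),
$$|EG_i(z_i)-f_i(0)\,x_i^Tm_0|\le C(A_i^2+\delta^s).$$
Since $A_i\le\ell^{1/8}$, (P.2) holds with $\kappa_i=f_i(0)$.

Taking expectations in (2.3), we obtain
$$Eb^+-\beta_0=\Big(I_p-\frac1{\lambda\pi}\sum_{i\in I}\kappa_ix_ix_i^T\Big)m_0-\frac1{\lambda\pi}X_I^T\varrho .$$
The matrix in parentheses has eigenvalues in $[0,1-1/(C\lambda^2)]$. Moreover $\|X_I\|\le\sqrt{2\pi}$, and hence
$$|\varrho|\le C\ell^{1/8}\sqrt{\pi}\sum_j|m_j|+C\sqrt n\,\delta^s .$$
The lemma follows. □

**Proof of Theorem 2.2.** *Step 1: two families in $\mathcal P$.* Put $f=\min(\tau,1-\tau)/3$, and fix the following objects.

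- A distribution function $F_*$, with bounded derivatives of all orders, that equals $\tau+fy$ on $[-2,2]$.
- A smooth function $w$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Put $w_2(y)=w(y/2)$.
- A number $\kappa\in(0,1/4]$ with $\kappa\sup|w_2'|\le1/2$.
- A real Schwartz function $\phi$ with $\phi(0)=1$, whose Fourier transform is supported in $1\le|\omega|\le2$.

For $j\in\{0,1\}$, $|u|\le\kappa$ and $\mu\in\mathbb R$, define
$$S_i(y;\mu)=f\,ta_i\,w(y)\,\phi\Big(\frac{y-\mu-ta_i}h\Big),\qquad F_{ij}(y;u,\mu)=F_*(y)-fu\,w_2(y)-jS_i(y;\mu).$$
Primes will denote derivatives in $y$.

We have $t|a_i|\le h^s$ and $h\le\lambda^{-2}$. Hence $|S_i'|\le Ch^{s-1}\le f/2$, and the Hölder norm of order $s$ of $S_i$ is bounded in terms of $(s,\tau)$. Also $S_i'$ is supported in $[-1,1]$, where $w_2'$ vanishes. So $F_{ij}$ is a distribution function, with density at least $f/2$ on $[-2,2]$.

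Let $\mathcal G=\{\beta:\max_i|x_i^T\beta|\le\kappa/2\}$. For $\beta\in\mathcal G$, let $P_{\beta,j}$ make the $Y_i$ independent with distribution functions $F_{ij}(\cdot\,;x_i^T\beta,x_i^T\beta)$. The $i$th of these equals $\tau$ at the point
$$x_i^T\beta+jta_i=x_i^T(\beta+jtc)\in[-1/2,1/2].$$
Thus $P_{\beta,j}\in\mathcal P$ when $L\ge L_0(s,\tau)$, and its target is $c^T\beta+jt$.

*Step 2: an auxiliary experiment.* Draw $\beta\sim N(0,\lambda^{-2}I_p)$, and then $Z\sim N(X\beta,\lambda^{-2}I_n)$. Let $\tilde Z_i$ be $Z_i$ truncated to $[-\kappa,\kappa]$. Given $(\beta,Z)$, draw the $Y_i$ independently from $F_{ij}(\cdot\,;\tilde Z_i,x_i^T\beta)$. Let $Q_j$ be the resulting law of $(Z,Y)$.

Since $|x_i|\le1$, we have $P(\beta\notin\mathcal G)\le2ne^{-\lambda^2/C}\to0$. For $\beta\in\mathcal G$,
$$|E(\tilde Z_i\mid\beta)-x_i^T\beta|\le Ce^{-\lambda^2/C}.$$
The function $F_{ij}$ is affine in $u$. Therefore the law of $Y$ given $\beta\in\mathcal G$ is within $Cne^{-\lambda^2/C}\to0$ of $P_{\beta,j}$ in total variation.

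*Step 3: $Q_0$ and $Q_1$ merge.* The law of $Z$ is the same under both. Given $Z$, the vector $\beta$ is normal with covariance $(2\lambda^2)^{-1}I_p$. Under $Q_0$, the conditional law of $Y$ given $Z$ is a product measure, whose factors have density $f$ on $[-1,1]$.

Let $\beta$ and $\tilde\beta$ be independent draws from the conditional law of $\beta$ given $Z$. Since $\int S_i'=0$, the conditional chi-square divergence satisfies
$$1+\chi^2=E\prod_i\{1+\mathcal K_i(x_i^T\beta,x_i^T\tilde\beta)\}\le Ee^{\Psi},$$
where
$$\mathcal K_i(\mu,\tilde\mu)=\frac1f\int S_i'(y;\mu)S_i'(y;\tilde\mu)\,dy,\qquad \Psi=\sum_i\mathcal K_i(x_i^T\beta,x_i^T\tilde\beta).$$
The inequality uses $|\mathcal K_i|<1$.

We first bound the mean of $\Psi$. The conditional variance of $x_i^T\beta/h$ is at least $\lambda^2/2$. By Fourier inversion and the support condition on $\phi$, for every real $y$ and $k=0,1$,
$$\big|E\phi^{(k)}\{(y-x_i^T\beta)/h\}\big|\le Ce^{-\lambda^2/4}.$$
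Since $t^2/h^2\le1/|a|_\infty\le\sqrt n$, it follows that
$$E\Psi=\frac1f\sum_i\int\{ES_i'(y;x_i^T\beta)\}^2dy\le C\frac{t^2}{h^2}e^{-\lambda^2/2}\le C\sqrt n\,e^{-\lambda^2/2}.$$

Next we bound its gradient. In $L_2(dy)$,
$$\|S_i'\|_2\le Ct|a_i|h^{-1/2},\qquad \|\partial_\mu S_i'\|_2\le Ct|a_i|h^{-3/2}.$$
So both partial derivatives of $\mathcal K_i$ are at most $Ct^2a_i^2/h^2$ in absolute value. As $\|X\|=1$ and $|a|=1$,
$$|\nabla\Psi|\le C\frac{t^2}{h^2}\Big(\sum_ia_i^4\Big)^{1/2}\le C\frac{t^2|a|_\infty}{h^2}\le C .$$

By (F1), $\log Ee^\Psi\le E\Psi+C\lambda^{-2}\to0$, uniformly in $Z$. Hence the total variation distance between $Q_0$ and $Q_1$ tends to zero.

*Step 4: reduction to a test.* Given an estimator $\tilde\theta$, decide $j=1$ when $\tilde\theta>t/2$. By Step 3, the two error probabilities of this test sum to at least $1-o(1)$. Since $t\ge1$ and $c^T\beta\sim N(0,\lambda^{-2})$, we have $|c^T\beta|\le t/6$ with probability tending to one. On that event, a wrong decision implies
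$$|\tilde\theta-(c^T\beta+jt)|\ge t/3 .$$
By Steps 1 and 2, we conclude that $2\sup_{P\in\mathcal P}P(|\tilde\theta-\theta_0|\ge t/3)\ge1-o(1)$, uniformly in $\tilde\theta$. □
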